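\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,thmtools,thm-restate}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}

\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\eps}{\varepsilon}
\newcommand{\net}{\mathcal N}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\tr}{tr}

\title{The Optimal Tradeoff Between the Number of Features\\ and Adversarial Robustness in Arbitrary Norms}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Garg, Sharan, Zhang and Valiant asked when one can learn features that vary across the data and yet barely move under adversarial perturbations. We determine the worst-case answer over all norms, up to constant factors. For every norm on $\R^d$, every distribution, every scale $\Delta$ and every $k$, a constant number of unlabeled samples yields $k$ features that tell apart almost all pairs of datapoints at distance at least $\Delta$, and that are robust at every input to perturbations of size
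\[
\Omega\big(\Delta\cdot\min\{\sqrt{k/d},\ 1/\log d\}\big).
\]
This radius is optimal for all $k$ and $d$. Even $\exp(c\sqrt d)$ samples do not improve it, although the distribution may have a perfectly robust feature. A second construction runs in polynomial time and attains the same radius, up to a factor $\log^2 d$, at most datapoints. The proof also gives the sharp form of Naor's average John theorem for every target dimension: the $\frac12$-snowflake of any $d$-dimensional normed space embeds into $\ell_2^k$ with quadratic average distortion $O((d/k)^{1/4}+\sqrt{\log d})$.
\end{abstract}

\section{Introduction}

Classifiers on high-dimensional inputs can often be fooled by perturbations far smaller than the distance between two typical datapoints. One explanation is concentration of measure. On a sphere in $\R^d$, almost every point lies within about $1/\sqrt d$ of any set of constant measure, so no balanced binary decision withstands much larger perturbations \citep{gilmer}. This argument concerns a single output, however, and a model first computes a representation with many coordinates. How robust can that representation be, and how many coordinates does it take?

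\citet{garg} isolated the unsupervised part of this problem. Given data and a metric, they ask for one or more \emph{features} that are stable under small perturbations without being nearly constant on the data. Their features are Laplacian eigenvectors of a neighborhood graph, and are robust when that graph has a suitable eigengap. In high dimension this is a strong requirement. The sample may have to be exponentially large before two of its points are much closer than average. They propose the sample complexity of robust features, and their faster computation, as directions for further work.

We show that robust features need no assumption on the data and almost no samples. The resource that governs robustness is the \emph{number of features}. In any norm and for any distribution, $k$ features can withstand perturbations of relative size $\sqrt{k/d}$, until this quantity reaches $1/\log d$. Neither bound can be improved. Thus for $k\le d/\log^2d$, no combination of norm and distribution is worse, beyond a constant factor, than the Euclidean norm with Gaussian data. For larger $k$ the obstruction is spectral, and the worst case is an expander.

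\subsection{Robust and Informative Features}

Throughout, $d\ge2$, the adversary's norm on $\R^d$ is $\norm\cdot$, and $|\cdot|$ is the Euclidean norm. A set of $k$ features is a Borel map $F:\R^d\to\R^k$. We use the vector-valued form of the robustness notion of \citet{garg}. The adversary knows $F$, including all random choices made in building it.

\begin{definition}\label{def:robust}
$F$ is \emph{$(\eps,\delta,\gamma)$-robust} for a distribution $D$ on $\R^d$ if
\[
\Pr_{x\sim D}\big[\exists x':\ \norm{x-x'}\le\eps\text{ and }|F(x)-F(x')|>\delta\big]\le\gamma .
\]
\end{definition}

Robustness is meaningful only once the scale of $F$ is fixed. \citet{garg} fix its variance. We ask for more, so that the variance cannot come from a few outliers or from one split of the data.

\begin{definition}
$F$ is \emph{$(\Delta,\eta)$-separating} for $D$ if, for independent $x,x'\sim D$,
\[
\Pr\big[\norm{x-x'}\ge\Delta\text{ and }|F(x)-F(x')|<1\big]\le\eta .
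\]
\end{definition}

If $\Delta$ is a median of $\norm{x-x'}$, then such an $F$ has total variance $\frac12\E|F(x)-F(x')|^2\ge\frac14-\frac\eta2$. We want $\eps/\Delta$ to be as large as possible when $\delta,\gamma,\eta$ are small constants. The answer will be of order $1/H$, where
\[
H=H(d,k)=\sqrt{d/k}+\log d .
\]

\subsection{Summary of Results}

In Section~\ref{s:features} we construct, from a constant number of samples, $k$ separating features that are robust at radius $\Omega(\Delta/H)$ (Theorem~\ref{thm:main}). They come from a nonlinear dimension reduction that works in every norm (Theorem~\ref{thm:odd}), which also gives an average John theorem with prescribed target dimension (Corollary~\ref{cor:john}). Section~\ref{s:fast} gives a polynomial-time construction that loses a factor $O(\log^2d)$. In Section~\ref{s:lower} we show that the radius $\Delta/H$ is optimal, even if the distribution is known. In Section~\ref{s:synthetic} we show that it remains the limit for learners with $\exp(c\sqrt d)$ samples when a perfectly robust feature is promised to exist. Proofs follow the references.

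\subsection{Shortcomings and Future Work}

Our bounds are tight in the worst case over norms and distributions. A particular norm or dataset may allow more, and we do not treat metrics that are not norms. The features use no labels. They keep distant points apart, but we do not claim that a simple classifier on top of them is accurate. The constants are large, and we report no experiments.

The optimal construction solves $2^{O(k)}\log d$ convex programs per input, in coordinates whose existence we only cite. The polynomial-time construction is robust at most datapoints rather than everywhere. We do not know whether one construction can have the advantages of both.

\subsection{Related Work}

Concentration of measure was identified as a source of adversarial examples by \citet{gilmer}, \citet{fawzi} and \citet{mahloujifar}. After \citet{garg}, robust features and representations were studied by \citet{ilyas} and \citet{zhu}, among others. \citet{awasthi} give algorithms that find a robust \emph{linear} representation when a good one exists. Gaussian smoothing is a standard way to obtain $\ell_2$ robustness \citep{cohen}, but certificates based on additive noise alone lose polynomial factors in norms such as $\ell_\infty$ \citep{yang}. We use smoothing for a different purpose, which is to make a map safe to project.

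The closest result is the average John theorem of \citet{naor}. For every probability measure on a $d$-dimensional normed space, it gives a $\frac12$-H\"older map into Hilbert space with quadratic average distortion $O(\sqrt{\log d})$. This is the case $k=\infty$ of Corollary~\ref{cor:john}. Its proof is by duality, and the map depends on the entire measure. The case $k=1$ follows from John's theorem by standard arguments. The range in between does not follow by projection: as a black box, passing from $d$ to $k$ coordinates of a $\frac12$-H\"older map costs a factor $d/k$ in the radius, whereas the truth is $\sqrt{d/k}$. \citet{annrwa,annrwb} and \citet{kush} work with translates of H\"older maps between unit spheres, and for general norms they find the translation by a topological argument. We show that translating by random datapoints is enough. This use of random anchors recalls the beacons of \citet{kleinberg}.

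Several ingredients are classical. Our multiscale decomposition of a norm is a form of the $K$-functional of real interpolation, written with the envelopes of \citet{moreau}. The compression step adapts the proof of Dvoretzky's theorem by \citet{milman}, and the decoding step is close to the H\"older extension theorem of \citet{minty}. Bounding an adaptive choice by the information it reveals is an idea from adaptive data analysis \citep{russo}. The two obstructions in Section~\ref{s:lower} are known \citep{gromov,naor}, and we adapt them to Definition~\ref{def:robust}. The subsampling argument of Section~\ref{s:synthetic} is in the spirit of \citet{bubeck}.

\subsection{Background: Convex and Gaussian Geometry}

Let $B$ be the unit ball of $\norm\cdot$, and let $K$ be the unit ball of the dual norm $\norm\cdot_*$, so that $\norm x=\max_{\theta\in K}\ip\theta x$. The letters $C,c$ denote positive universal constants, which may change from line to line. Subscripts indicate dependence on a parameter.

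For a compact convex $Q\subset\R^n$, let $\Pi_Q$ be the Euclidean projection onto $Q$, and let
\[
\psi_Q(z)=\max_{v\in Q}\big(\ip vz-\tfrac12|v|^2\big).
\]
The maximizer is $\Pi_Q(z)$, the function $\psi_Q$ is convex with gradient $\Pi_Q$ \citep{moreau}, and
\begin{equation}\label{eq:firm}
|\Pi_Q(z)-\Pi_Q(z')|^2\le\ip{\Pi_Q(z)-\Pi_Q(z')}{z-z'} .
\end{equation}

We write $g$ for a standard Gaussian vector and $w(T)=\E\sup_{z\in T}\ip gz$ for the Gaussian width. The letter $\Gamma$ denotes a $k\times n$ matrix with independent $N(0,1/k)$ entries. We use Gaussian concentration, the Sudakov--Fernique inequality, and the bounds
\begin{equation}\label{eq:gamma}
\Pr\big[|\Gamma u|<\tfrac\beta2|u|\big]\le\beta^k\quad(0<\beta<1),\qquad
\E\sup_{z\in T}|\Gamma z|\le C\Big(\frac{w(T)}{\sqrt k}+\sup_{z\in T}|z|\Big).
\end{equation}
The first is the Chernoff bound for $\chi^2_k$ and the second is Chevet's inequality; see \citet{vershynin}. We fix a $\frac12$-net $\net$ of the unit sphere of $\R^k$ with at most $5^k$ points, so that $\max_{a\in\net}\ip au\ge|u|/2$ for all $u$. We also cite four deeper facts.

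\begin{itemize}
\item[(F1)] \citep[Chapter 7]{pisier} There is a universal $C_0\ge1$ such that every norm on $\R^d$ admits linear coordinates in which, for all $t\ge1$, each of $B$ and $K$ is covered by at most $\exp(C_0d/t)$ Euclidean balls of radius $t$.
\item[(F2)] \citep[Chapter 2]{pisier} For every norm on $\R^d$ and every measurable map $\xi$ from $\R^d$ to its unit ball, $\E_u\norm{\E_g[\xi(g)\ip gu]}\le C\log d$, where $g,u$ are independent standard Gaussians.
\item[(F3)] (\citealp{vitale}; see also \citealp{mourtada}) For every finite $T\subset\R^d$, we have $\log\E\exp\max_{z\in T}(\ip zg-\frac12|z|^2)\le w(T)$.
\item[(F4)] \citep{talagrand} A random vector $v$ can be coupled with a standard Gaussian $u$ so that $\E|v-u|^2\le2\,\mathrm{KL}(\mathrm{law}(v)\,\|\,\mathrm{law}(u))$.
\end{itemize}

\section{Robust Features}\label{s:features}

The features are built from a random odd map $\Phi:\R^d\to\R^k$ that depends on the norm but not on the data. Given samples $y_1,\dots,y_m\sim D$, which we call anchors, we set
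\begin{equation}\label{eq:F}
F(x)=\frac2\beta\sum_{l=1}^mU_l\,\Phi\Big(\frac{x-y_l}\Delta\Big).
\end{equation}
Here $\beta$ is a small constant, and the $U_l$ are independent \emph{random contractions} of $\R^k$. By this we mean matrices $tO$, where $O$ is a uniformly random orthogonal matrix and $t\ge0$ is an independent scalar with $t^k$ uniform on $[0,1]$. They prevent cancellation in the sum.

\begin{restatable}{theorem}{thmmain}\label{thm:main}
Let $\eta\in(0,\frac12)$. For every norm on $\R^d$, every $k\ge1$ and every $\Delta>0$, there is a randomized learner with the following guarantee for every distribution $D$. From $O(\eta^{-4})$ samples it returns a map $F:\R^d\to\R^k$ that always satisfies
\[
|F(x)-F(x')|^2\le C_\eta H\,\frac{\norm{x-x'}}\Delta\qquad\text{for all }x,x'\in\R^d,
\]
and that is $(\Delta,\eta)$-separating for $D$ with probability at least $1-\eta$. In particular, for every $\delta>0$, the map $F$ is $(\eps,\delta,0)$-robust with $\eps=\delta^2\Delta/(C_\eta H)$.
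\end{restatable}

To see where $\sqrt{d/k}$ comes from, let $D$ be uniform on $\{\pm1\}^d$ and let $\norm x=\frac1d\sum_i|x_i|$. Split the coordinates into $k$ equal blocks. Scale each block sum to unit variance, clip it to $[-1,1]$, and divide it by $\sqrt k$. These $k$ features have constant total variance and satisfy $|F(x)-F(x')|^2\le2\sqrt{d/k}\,\norm{x-x'}$. The example relies on the product structure of both the norm and the data. The next theorem replaces that structure in general.

\begin{restatable}{theorem}{thmodd}\label{thm:odd}
For every norm on $\R^d$, every $k\ge1$ and every $\beta\in(0,\frac12]$, there is a random odd map $\Phi:\R^d\to\R^k$ such that
\begin{itemize}
\item[(a)] every realization satisfies $|\Phi(x)-\Phi(y)|^2\le C_\beta H\norm{x-y}$ for all $x,y\in\R^d$;
\item[(b)] for each $x\in\R^d$, we have $|\Phi(x)|^2=\norm x$ with probability at least $1-\beta^k$.
\end{itemize}
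\end{restatable}

Like a random projection in Euclidean space \citep{jl}, this map preserves the length of each fixed vector except with probability exponentially small in $k$. We sketch its construction.

Projecting $x$ onto the dual ball at $O(\log d)$ scales gives $\frac12$-H\"older maps $f_j$ whose squared lengths account for a constant fraction of $\norm x$. It would be natural to output $\Gamma f_j(x)$, but the H\"older bound does not stop an adversary from steering $f_j$ along the rows of $\Gamma$. We use instead the fact that $f_j$ is the gradient of a convex function that is \emph{Lipschitz} in $\norm\cdot$. Finite differences of that function are Lipschitz too. We take them in $5^k$ directions in the row space of $\Gamma$. For a typical $\Gamma$, the second-order terms nearly cancel in all these directions at once, so the differences determine $\Gamma f_j(x)$ approximately. A quadratic program then recovers it stably.

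Doing this for all scales together would multiply $\sqrt{d/k}$ by a power of $\log d$. To make the two terms add, we use the coordinates of (F1), in which the Gaussian width of $f_j(B)$ decays exponentially in $|j|$. In effect only a constant number of scales pay the price $\sqrt{d/k}$.

Finally, oddness turns a map that is large into a map that varies. If $\Phi(x-y)$ hardly depended on $x$, then by antisymmetry it would hardly depend on $y$, and a constant antisymmetric function is zero. With $m$ anchors this becomes a bound on graphs without $4$-cycles, and proves Theorem~\ref{thm:main}. With one anchor it gives the following.

\begin{restatable}{corollary}{corjohn}\label{cor:john}
For every norm on $\R^d$, every $k\ge1$ and every distribution $D$ with finite mean, there is a map $F:\R^d\to\R^k$ with
\[
|F(x)-F(y)|\le C\big((d/k)^{1/4}+\sqrt{\log d}\,\big)\norm{x-y}^{1/2}\qquad\text{for all }x,y\in\R^d,
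\]
and with $\E|F(x)-F(y)|^2\ge\E\norm{x-y}$ for independent $x,y\sim D$.
\end{restatable}

In particular, the average John theorem holds with target dimension $\lceil d/\log^2d\rceil$. By Theorem~\ref{thm:lower}, this dimension cannot be lowered by more than a constant factor.

\subsection{Computing the Features in Polynomial Time}\label{s:fast}

The finite differences can be replaced by averaging. In suitable coordinates we smooth the maps $f_j$ with Gaussian noise, and then apply $\Gamma$ directly. We count arithmetic operations and evaluations of the norm, and we assume that a number $R_0$ with $|x|/R_0\le\norm x\le R_0|x|$ is given.

\begin{restatable}{theorem}{thmfast}\label{thm:fast}
Let $\eta\in(0,\frac12)$. There is a randomized learner that, given a norm on $\R^d$, $k\ge1$, $\Delta>0$ and $O(\eta^{-4})$ samples from any distribution $D$, runs in time $\mathrm{poly}(d,k,\log R_0,1/\eta)$ and returns a map $F:\R^d\to\R^k$ with these properties.
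\begin{itemize}
\item[(a)] With probability at least $1-\eta$, it is $(\Delta,\eta)$-separating for $D$.
\item[(b)] For each $\eps>0$, with probability at least $1-\eta$, it is $(\eps,\delta,\eta)$-robust for $D$ with
\[
\delta=C_\eta\bigg(\frac\eps\Delta\sqrt{\frac dk}\,\log^2d+\sqrt{\frac\eps\Delta\log d}\bigg).
\]
\item[(c)] With probability at least $1-\eta$, it can be evaluated at any point, to accuracy $\zeta$ and with failure probability $p$, in time $\mathrm{poly}(d,k,1/\eta,1/\zeta,\log(1/p))$.
\end{itemize}
\end{restatable}

For $k\le d$ and constant $\delta$, the radius is $\Omega(\Delta\sqrt{k/d}/\log^2d)$. The idea is that the adversary can tailor a perturbation to $\Gamma$ only by sending information about $\Gamma$ through the noise, and a small ball of the norm has low capacity as a set of inputs to the Gaussian channel.

\section{A Matching Lower Bound on Robustness}\label{s:lower}

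Both terms of $H$ are necessary. The first is forced by Gaussian data in $\ell_2$, and the second by a product of expanders in $\ell_\infty$. The bound applies to all maps, however they are found.

\begin{restatable}{theorem}{thmlower}\label{thm:lower}
There is a universal $C_1$ such that for all $d\ge C_1$ and $k\ge1$ there are a norm on $\R^d$, either $\ell_2$ or $\ell_\infty$, and a distribution $D_0$ with finite mean for which the following holds. Independent $x,x'\sim D_0$ satisfy $\Pr[\norm{x-x'}<1]\le e^{-\sqrt d/C_1}$, and for every $F:\R^d\to\R^k$:
\begin{itemize}
\item[(a)] if $F$ is $(C_1/H,\frac1{10},\gamma)$-robust for $D_0$, then $\Pr[|F(x)-F(x')|\ge1]\le4\gamma+\frac1{20}$;
\item[(b)] if $|F(y)-F(z)|^2\le M\norm{y-z}$ for all $y,z$, then $\E|F(x)-F(x')|^2\le C_1M/H$.
\end{itemize}
\end{restatable}

For large $d$, part (a) says that no map is both $(1,\frac1{10})$-separating and $(C_1/H,\frac1{10},\frac1{10})$-robust for $D_0$. So the radius in Theorem~\ref{thm:main} is optimal, even if robustness may fail on a tenth of the data. Part (b) shows that the distortion in Corollary~\ref{cor:john} is optimal for all $k$ and $d$.

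\section{Synthetic Setting: Scattered Points}\label{s:synthetic}

The distribution $D_0$ has no better features to find. One might hope that when much better features do exist, a learner with many samples could outperform our constant number of anchors. A large random cloud of points shows that in general it cannot.

\begin{restatable}{theorem}{thmsamples}\label{thm:samples}
There is a universal $c>0$ such that the following holds for all sufficiently large $d$, all $k\ge1$, and the norm of Theorem~\ref{thm:lower}. For every learner that uses at most $e^{c\sqrt d}$ samples, there is a distribution $D$ such that:
\begin{itemize}
\item[(a)] some single feature is $(1,0)$-separating and $(\frac13,0,0)$-robust for $D$;
\item[(b)] with probability at least $\frac9{10}$, the learner's output $F:\R^d\to\R^k$ fails to be both $(1,\frac1{10})$-separating and $(C_1/H,\frac1{10},\frac1{10})$-robust for $D$.
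\end{itemize}
\end{restatable}

Hence the worst-case learnable radius is $\Theta(\Delta/H)$ for every sample size from a constant up to $e^{c\sqrt d}$, with or without the promise of a perfect feature.

\section{Conclusion}

For perturbations measured in a norm, informative robust features always exist, and a constant number of samples suffices to find them. In the worst case, robustness at relative radius $r$ takes $\Theta(r^2d)$ features for $1/\sqrt d\le r\le c/\log d$, and is impossible for $r\ge C/\log d$. The next question is which labelings can be learned robustly on top of such features.

\section*{Proof of Theorems \ref{thm:main} and \ref{thm:odd}}

We prove Theorem~\ref{thm:odd} first, through a sequence of lemmas. For $j\in\mathbb Z$, define
\[
f_j(x)=\Pi_{2^{-j}K}(2^jx).
\]
This map is odd, and it is $2^j$-Lipschitz in the Euclidean norm.

\begin{lemma}[Scales]\label{lem:scales}
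For all $x,y$ and $j$, we have $|f_j(x)-f_j(y)|^2\le2\norm{x-y}$ and $|f_j(x)|^2\le\norm x$. Suppose that $|z|/R\le\norm z\le R|z|$ for all $z$, and let $L=\lceil\log_2(2R)\rceil$. Then $\sum_{|j|\le L}|f_j(x)|^2\ge\frac12$ whenever $\norm x=1$.
\end{lemma}

\begin{proof}
By \eqref{eq:firm}, $|f_j(x)-f_j(y)|^2\le\ip{2^jf_j(x)-2^jf_j(y)}{x-y}$. The first two claims follow because $2^jf_j$ takes values in $K$ and $f_j(0)=0$.

Now let $\norm x=1$, and put $\varphi_j=\max_{\theta\in K}(\ip\theta x-\frac124^{-j}|\theta|^2)$. The maximizer is $2^jf_j(x)$. Using it as a candidate at scale $j-1$ gives $\varphi_j-\varphi_{j-1}\le\frac32|f_j(x)|^2$. Every $\theta\in K$ has $|\theta|\le R$, so $\varphi_L\ge1-\frac124^{-L}R^2\ge\frac78$. Dropping the constraint $\theta\in K$ gives $\varphi_{-L}\le\frac124^{-L}|x|^2\le\frac18$. Summing over $-L<j\le L$ proves the last claim.
\end{proof}

The next lemma recovers a vector, up to truncation, from approximate values of its inner products with the net.

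\begin{lemma}[Decoding]\label{lem:decode}
There is an odd map $P:\R^\net\to\R^k$ such that $|P(q)-P(q')|^2\le2\norm{q-q'}_\infty$ for all $q,q'$, and such that $|P(q)|\ge\frac12$ whenever $q=(\ip ua)_{a\in\net}$ with $|u|\ge\frac12$.
\end{lemma}

\begin{proof}
For $p\in\R^\net$, write $Tp=\sum_ap_aa$. Let $P(q)=Tp$, where $p$ maximizes $\ip pq-\frac12|Tp|^2$ subject to $\norm p_1\le1$. If $p,p'$ are maximizers for $q,q'$, then adding their first-order optimality conditions gives
\[
|Tp-Tp'|^2\le\ip{p-p'}{q-q'}\le2\norm{q-q'}_\infty .
\]
Taking $q=q'$ shows that $P$ is well defined, and it is then odd by symmetry.

If $q_a=\ip ua$, the objective is $\ip{Tp}u-\frac12|Tp|^2$, so $P(q)$ is the projection of $u$ onto $\conv(\pm\net)$. This set contains the ball of radius $\frac12$. The projection is either $u$ or a boundary point, so its length is at least $\frac12$.
\end{proof}

\begin{lemma}[Compression]\label{lem:compress}
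Let $Q\subset\R^n$ be compact, convex and symmetric. Let $A:\R^d\to\R^n$ be linear, with $\ip v{Ax}\le J\norm x$ for all $v\in Q$ and all $x$. Let $\tau>0$ and $\beta\in(0,\frac12]$. There is a random odd map $\Phi:\R^d\to\R^k$ that always satisfies
\[
|\Phi(x)-\Phi(y)|^2\le C_\beta J\Big(\frac1{\tau^2}+\frac{w(Q)}{\tau^3\sqrt k}\Big)\norm{x-y}\qquad\text{for all }x,y,
\]
and such that $\Pr[|\Phi(x)|\ge\frac14]\ge1-2\beta^k$ for each $x$ with $|\Pi_Q(Ax)|\ge\tau$.
\end{lemma}

\begin{proof}
Write $\psi=\psi_Q$, and set
\[
\omega=\frac{w(Q)}{\sqrt k},\qquad b=\sqrt{2\log(20/\beta)},\qquad\kappa=\beta\tau,\qquad\frac1s=\frac{64b^2}\kappa+\frac{2^{13}b^2\omega}{\kappa^2}.
\]
Define $q_x\in\R^\net$ and $\Phi$ by
\[
q_x(a)=\frac{\psi(Ax+s\Gamma^{T}a)-\psi(Ax-s\Gamma^{T}a)}{2s},\qquad\Phi(x)=P(q_x/\kappa).
\]
Since $\psi$ is even, $q_{-x}=-q_x$, and $\Phi$ is odd. The hypothesis on $A$ gives $|\psi(Ax+z)-\psi(Ay+z)|\le J\norm{x-y}$ for every $z$. Hence $\norm{q_x-q_y}_\infty\le J\norm{x-y}/s$. Lemma~\ref{lem:decode} now gives $|\Phi(x)-\Phi(y)|^2\le2J\norm{x-y}/(s\kappa)$, which is the stated bound.

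Fix $x$ such that $u=\Pi_Q(Ax)$ has $|u|\ge\tau$, and consider the remainder
\[
r(z)=\psi(Ax+z)-\psi(Ax)-\ip uz .
\]
Convexity and the definition of $\psi$ give
\begin{equation}\label{eq:rem}
0\le r(z)\le\max_{v\in Q}\ip vz-\ip uz .
\end{equation}
We claim that $\rho=\sqrt{2r}$ is $1$-Lipschitz. The gradient of $r$ is $1$-Lipschitz, so $0\le r(z-\nabla r(z))\le r(z)-\frac12|\nabla r(z)|^2$. Thus $|\nabla r|\le\rho$, and
\[
r(z')\le r(z)+\rho(z)|z-z'|+\tfrac12|z-z'|^2=\tfrac12\big(\rho(z)+|z-z'|\big)^2,
\]
which proves the claim.

For $a\in\net$, the vectors $\pm z_a=\pm s\Gamma^Ta$ have law $N(0,(s^2/k)I)$. Let $\mu$ be the common mean of the variables $\rho(\pm z_a)$. By \eqref{eq:rem}, $\E\,r(z_a)\le s\omega$, so $\mu\le\sqrt{2s\omega}$. By Gaussian concentration and a union bound, we have $|\rho(\pm z_a)-\mu|\le bs$ for all $a\in\net$, except with probability at most $4\cdot5^ke^{-b^2k/2}\le\beta^k$. On this event, for all $a\in\net$,
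\[
|q_x(a)-\ip{\Gamma u}a|=\frac{|\rho(z_a)^2-\rho(-z_a)^2|}{4s}\le b(\mu+bs)\le b\sqrt{2s\omega}+b^2s\le\frac\kappa{32}.
\]
By \eqref{eq:gamma}, we also have $|\Gamma u|/\kappa\ge\frac12$ except with probability at most $\beta^k$. When both events occur, Lemma~\ref{lem:decode} gives $|\Phi(x)|\ge\frac12-\sqrt{2/32}=\frac14$.
\end{proof}

\begin{lemma}[Widths]\label{lem:width}
In the coordinates of \textup{(F1)}, the set $Q_j=\conv f_j(B)$ satisfies $w(Q_j)\le C\sqrt d\,2^{-|j|/3}$.
\end{lemma}

\begin{proof}
Put $s=2^{-|j|/3}$ and $t=2^{|j|}s=s^{-2}\ge1$. The set $f_j(B)$ is covered by at most $\exp(C_0ds^2)$ Euclidean balls of radius $s$. For $j\ge0$ this follows from $f_j(B)\subset2^{-j}K$ and the cover of $K$ at radius $t$. For $j<0$ it follows from the cover of $B$ at radius $t$, because $f_j$ is $2^j$-Lipschitz.

By Lemma~\ref{lem:scales}, $f_j(B)$ lies in the Euclidean unit ball, so we need only balls whose centers have length at most $2$. The standard bound on a maximum of Gaussians gives $w(Q_j)=w(f_j(B))\le2\sqrt{2C_0ds^2}+s\sqrt d$.
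\end{proof}

\begin{lemma}[Merging]\label{lem:merge}
For independent random contractions $U_i$ and finitely many fixed vectors $v_i\in\R^k$, we have $\Pr[|\sum_iU_iv_i|<\beta\max_i|v_i|]\le\beta^k$.
\end{lemma}

\begin{proof}
Let $v_i$ be a longest vector, and condition on the other contractions. The vector $U_iv_i$ is uniform in the ball of radius $|v_i|$, and the event confines it to a ball of radius $\beta|v_i|$.
\end{proof}

\thmodd*

\begin{proof}
The statement is invariant under linear changes of coordinates in $\R^d$, so we use those of (F1). At $t=2C_0d$, a single ball covers each of $B$ and $K$, and by symmetry it can be centered at the origin. Lemma~\ref{lem:scales} therefore applies with $R=2C_0d$ and $L=O(\log d)$.

Let $\ell$ be the least integer with $2^\ell>L$. Group the scales into blocks $I_0=\{0\}$ and $I_i=\{j:2^{i-1}\le|j|<2^i\}$ for $1\le i\le\ell$. Block $I_i$ has $2^i$ elements. Define
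\[
Q^{(i)}=\prod_{j\in I_i}Q_j,\qquad A_ix=(2^jx)_{j\in I_i},\qquad\tau_i=\tfrac14\max\{2^{-i},\,2^{-(\ell-i)/4}\}.
\]
Since $Q_j\subset2^{-j}K$, Lemma~\ref{lem:compress} applies to $Q^{(i)},A_i,\tau_i$ with $J=2^i$. Call the resulting map $\Phi_i$. Widths add over products, so Lemma~\ref{lem:width} gives $w(Q^{(i)})\le C\sqrt d\,2^{-2^i/6}$. The $\frac12$-H\"older constant of $\Phi_i$ is therefore at most
\[
C_\beta\Big(2^{i/2}\,2^{(\ell-i)/4}+2^{2i}\,2^{-2^i/12}\,(d/k)^{1/4}\Big).
\]
The sum of these bounds over $0\le i\le\ell$ is at most $C_\beta(2^{\ell/2}+(d/k)^{1/4})\le C_\beta\sqrt H$. So, with independent random contractions $U_i$, the odd map $\Psi=\frac4\beta\sum_iU_i\Phi_i$ always satisfies $|\Psi(x)-\Psi(y)|^2\le M\norm{x-y}$, where $M=C_\beta H$.

Fix $x$ with $\norm x=1$. The set $Q_j\subset2^{-j}K$ contains $f_j(x)$, so $\Pi_{Q^{(i)}}(A_ix)=(f_j(x))_{j\in I_i}$. We have $\sum_i\tau_i^2\le\frac1{16}(\frac43+\frac1{1-2^{-1/2}})<\frac12$. By Lemma~\ref{lem:scales}, some block, determined by $x$ alone, has $|\Pi_{Q^{(i)}}(A_ix)|\ge\tau_i$. Lemma~\ref{lem:compress} for this block and Lemma~\ref{lem:merge} give $|\Psi(x)|\ge1$ with probability at least $1-3\beta^k$.

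Let $\Psi_0$ be $\Psi$ followed by projection onto the unit ball of $\R^k$. Define $\Phi(x)=\norm x^{1/2}\Psi_0(x/\norm x)$ and $\Phi(0)=0$. This map is odd, and it satisfies (b) once $\beta$ is replaced by $\beta/3$. For (a), the case $y=0$ is immediate. If $\norm x\ge\norm y>0$, then $x/\norm x$ and $y/\norm y$ are at distance at most $2\norm{x-y}/\norm x$, so
\[
|\Phi(x)-\Phi(y)|\le\norm x^{1/2}-\norm y^{1/2}+\Big(\frac{2M\norm y\,\norm{x-y}}{\norm x}\Big)^{1/2}\le(1+\sqrt{2M})\norm{x-y}^{1/2}.\qedhere
\]
\end{proof}

We now pass from odd maps to features. This is the only step that involves the data.

\begin{lemma}[Anchors]\label{lem:anchors}
Let $\eta\in(0,\frac12)$, $\beta=\eta^2/4$ and $m=\lceil16/\eta^4\rceil$. Let $\Phi:\R^d\to\R^k$ be a random odd map, independent of the anchors and the contractions, with $\Pr[|\Phi(z)|\ge1]\ge1-\beta$ whenever $\norm z\ge1$. Then the map $F$ of \eqref{eq:F} is $(\Delta,\eta)$-separating for $D$ with probability at least $1-\eta$.
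\end{lemma}

\begin{proof}
Draw $n=m+2$ independent points $z_1,\dots,z_n\sim D$, and write $[ij]=\Phi((z_i-z_j)/\Delta)=-[ji]$. Form a graph by joining $i$ and $j$ if
\[
|[ij]|\ge1\qquad\text{and}\qquad|[il]-[jl]|<\tfrac12\ \text{ for all }l\notin\{i,j\}.
\]
This graph has no $4$-cycle. Suppose that $12,23,34,41$ were edges, and write $\approx$ for distance less than $\frac12$. The edges $41,34,12,23$, in this order, give
\[
[12]\approx[42]\approx[32]=-[23]\approx-[13]=[31]\approx[21]=-[12].
\]
So $2|[12]|<2$, which contradicts $|[12]|\ge1$.

A graph on $n$ vertices without $4$-cycles has at most $\frac n4(1+\sqrt{4n-3})$ edges \citep{reiman}. This is at most a $2/\sqrt m$ fraction of all pairs. The points are exchangeable, so $12$ is an edge with probability at most $2/\sqrt m$.

Regard $z_1,z_2$ as the test pair and the other points as the anchors. Suppose that $\norm{z_1-z_2}\ge\Delta$ and $|F(z_1)-F(z_2)|<1$. Then either $|[12]|<1$, or $12$ is an edge, or some anchor $l$ has $|[1l]-[2l]|\ge\frac12$ and the event of Lemma~\ref{lem:merge} occurs. The total probability is at most $\beta+2/\sqrt m+\beta\le\eta^2$. Markov's inequality over the choice of $F$ completes the proof.
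\end{proof}

\thmmain*

\begin{proof}
Use the map of Theorem~\ref{thm:odd} in \eqref{eq:F}, with $\beta$ and $m$ as in Lemma~\ref{lem:anchors}. That lemma gives separation. Each $U_l$ has operator norm at most $1$, so $|F(x)-F(x')|^2\le(2m/\beta)^2C_\beta H\norm{x-x'}/\Delta$.
\end{proof}

\corjohn*

\begin{proof}
Take $\Phi$ from Theorem~\ref{thm:odd} with $\beta=\frac12$. Draw independent $z_1,z_2,z_3\sim D$, and write $[ij]=\Phi(z_i-z_j)$. By oddness,
\[
2[12]=([12]-[32])+([13]-[23])+([31]-[21]).
\]
The three terms have the same law. Hence $9\,\E|[13]-[23]|^2\ge4\,\E|[12]|^2\ge2\,\E\norm{z_1-z_2}$. So $F(x)=3\Phi(x-z_3)$ has the required properties for some realization of $\Phi$ and $z_3$.
\end{proof}

\section*{Proof of Theorem \ref{thm:fast}}

\thmfast*

We use the $\ell$-position of \citet{figiel} and the convex program for it studied by \citet{dadush}. We include the argument because we need an approximate, randomized version.

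\begin{lemma}[Coordinates]\label{lem:position}
In time $\mathrm{poly}(d,\log R_0,1/\eta)$, and with probability at least $1-\eta/4$, one can find linear coordinates in which $\E\norm g\le1$ and $M_*:=\E\norm g_*\le Cd\log d$.
\end{lemma}

\begin{proof}
The function $\nu(A)=\E\norm{Ag}$ is a norm on $d\times d$ matrices, and it is invariant under right multiplication by orthogonal matrices. When $\nu(A)=1$, the function $z\mapsto\norm{Az}$ is $\sqrt{\pi/2}$-Lipschitz. Apply Gaussian concentration and a union bound over a net of the unit sphere of $\nu$. With the stated probability, the empirical version $\hat\nu$ on $\mathrm{poly}(d,1/\eta)$ Gaussian samples is within a factor $1\pm1/d$ of $\nu$ for all $A$ at once.

Maximize $\log\det A$ over positive definite $A$ with $\hat\nu(A)\le1$, to within an additive $1$, by the ellipsoid method \citep{gls}. Multiply the result by $1-1/d$. By polar decomposition, we obtain a matrix $A$ with $\nu(A)\le1$ whose determinant is within a constant factor of the largest among all such matrices. Change coordinates so that $A=I$.

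Let $\nu(S)\le1$, and write $S=S_+O$ with $S_+\succeq0$ and $O$ orthogonal. The matrix $(dI+S_+)/(d+1)$ has $\nu\le1$, and its determinant is at least $e^{-1}(1+\tr S_+/d)$. Hence $\tr S\le\tr S_+\le Cd$. By homogeneity, $\tr S\le Cd\,\nu(S)$ for every $S$.

Choose a measurable $\xi(g)\in B$ with $\ip{\xi(g)}g=\norm g_*$, and let $S=\E[\xi(g)g^T]$. Then $\tr S=M_*$, while $\nu(S)\le C\log d$ by (F2).
\end{proof}

We work in these coordinates from now on. They give $\norm x\le\sqrt{\pi/2}\,|x|$ and $\norm x_*\le\sqrt{\pi/2}\,M_*|x|$. Since $|x|^2\le\norm x\norm x_*$, Lemma~\ref{lem:scales} applies with $R=Cd\log d$. Put
\[
J=2L+1=O(\log d),\qquad\sigma=\frac1{75J},\qquad\bar f_j(x)=\E f_j(x+\sqrt2\sigma g),
\]
and let $f=(f_j)_{|j|\le L}$ and $\bar f=(\bar f_j)_{|j|\le L}$. Both are odd maps into $\R^{dJ}$. Lemma~\ref{lem:scales} and Jensen's inequality give $|\bar f(x)-f(x)|^2\le2\sqrt2J\sigma\le\frac1{25}$, and then
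\begin{equation}\label{eq:fbar}
|\bar f(x)-\bar f(y)|^2\le2J\norm{x-y}\ \text{ for all }x,y,\qquad|\bar f(x)|\ge\tfrac1{\sqrt2}-\tfrac15\ge\tfrac12\ \text{ if }\norm x=1 .
\end{equation}

So an adversary with budget $\eps$ moves $\bar f$ within a ball of radius about $\sqrt\eps$, ignoring logarithms. Such a ball has width about $\sqrt{\eps d}$. The main lemma says that the set the adversary can reach has width only about $\eps\sqrt d$.

\begin{lemma}[Reachable changes]\label{lem:reach}
For every $x\in\R^d$ and $\eps>0$,
\[
w\big(\{\bar f(x+h)-\bar f(x):\norm h\le\eps\}\big)\le C\eps\sqrt d\,\log^2d .
\]
\end{lemma}

\begin{proof}
The width is at most $\sum_{|j|\le L}W_j$, where
\[
W_j=\E\sup_{h\in\eps B}\ip v{\bar f_j(x+h)-\bar f_j(x)}
\]
and $v$ is a standard Gaussian in $\R^d$. The map $\bar f_j$ is $2^j$-Lipschitz, so the Sudakov--Fernique inequality gives
\begin{equation}\label{eq:W1}
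W_j\le2^jw(\eps B)=2^j\eps M_* .
\end{equation}
We will also prove
\begin{equation}\label{eq:W2}
W_j\le\frac{C\eps\,2^{-j}\log d}\sigma+2\eps\sqrt{M_*/\sigma}.
\end{equation}
These two bounds suffice. Since $\sum_{j\in\mathbb Z}\min\{2^ja,2^{-j}b\}\le4\sqrt{ab}$, they give
\[
\sum_{|j|\le L}W_j\le C\eps\sqrt{M_*\log d/\sigma}+2J\eps\sqrt{M_*/\sigma}\le C\eps\sqrt d\,\log^2d .
\]

\emph{Step 1: the Jacobian.} Let $\Lambda(y)$ be the Jacobian of the smooth map $y\mapsto\E f_j(y+\sigma g)$. Since $f_j$ is the gradient of a convex function and is $2^j$-Lipschitz, $\Lambda(y)$ is symmetric and $0\preceq\Lambda(y)\preceq2^jI$. Gaussian integration by parts gives $\Lambda(y)u=\sigma^{-1}\E_g[f_j(y+\sigma g)\ip gu]$. The values of $f_j$ lie in $2^{-j}K$. So (F2), applied to the dual norm, shows that for each fixed $y$ and a standard Gaussian $u$,
\begin{equation}\label{eq:kconv}
\E_u\norm{\Lambda(y)u}_*\le C\,2^{-j}\log d/\sigma .
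\end{equation}

By continuity and monotone convergence, it is enough to prove \eqref{eq:W2} with the supremum restricted to a finite set $T\subset\eps B$. Let $h=h(v)\in T$ be a measurable maximizer. Let $g$ be independent of $v$, and for $t\in[0,1]$ put
\[
Y_t=\frac t\sigma h+g,\qquad\Lambda_t=\Lambda(x+\sigma Y_t).
\]
Smoothing twice at scale $\sigma$ is the same as smoothing at scale $\sqrt2\sigma$. Therefore
\begin{equation}\label{eq:path}
\bar f_j(x+h)-\bar f_j(x)=\int_0^1\E_g[\Lambda_th]\,dt,
\end{equation}
and the quantity to be bounded is $\int_0^1\E\ip v{\Lambda_th}\,dt$.

\emph{Step 2: $Y_t$ reveals little about $v$.} Let $\phi$ be the standard Gaussian density, and let $Z=\int\max_{z\in T}\phi(y-tz/\sigma)\,dy$. By (F3), $\log Z\le w(tT/\sigma)\le\eps M_*/\sigma$. The conditional density of $Y_t$ given $v$ is at most $Z$ times the fixed probability density $Z^{-1}\max_{z\in T}\phi(\cdot-tz/\sigma)$. Hence the mutual information satisfies $I(v;Y_t)\le\log Z$.

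This mutual information is also the expected divergence of the conditional law of $v$ given $Y_t$ from the standard Gaussian law. Apply (F4) conditionally on $Y_t$. On an extended probability space, we obtain a standard Gaussian $u_t$ that is \emph{independent of $Y_t$} and satisfies
\begin{equation}\label{eq:couple}
\E|v-u_t|^2\le2\eps M_*/\sigma .
\end{equation}

\emph{Step 3: splitting $v$.} Since $\Lambda_t$ is symmetric,
\[
\ip v{\Lambda_th}=\ip{\Lambda_tu_t}h+\ip{v-u_t}{\Lambda_th}\le\eps\norm{\Lambda_tu_t}_*+|v-u_t|\,|\Lambda_th| .
\]
The matrix $\Lambda_t$ is a function of $Y_t$, so it is independent of $u_t$. By \eqref{eq:kconv}, the first term has expectation at most $C\eps2^{-j}\log d/\sigma$. For the second term, $\Lambda_t^2\preceq2^j\Lambda_t$ and \eqref{eq:path} give
\[
\int_0^1\E|\Lambda_th|^2\,dt\le2^j\int_0^1\E\ip{\Lambda_th}h\,dt=\E\ip{2^j\bar f_j(x+h)-2^j\bar f_j(x)}h\le2\eps,
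\]
because $2^j\bar f_j$ takes values in $K$. By \eqref{eq:couple} and the Cauchy--Schwarz inequality, the second term contributes at most $\sqrt{2\eps M_*/\sigma}\cdot\sqrt{2\eps}$. This proves \eqref{eq:W2}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:fast}]
Assume that Lemma~\ref{lem:position} has succeeded. Take $\beta$ and $m$ from Lemma~\ref{lem:anchors}, with $\eta/2$ in place of $\eta$. The radial retraction $\pi(z)=z/\max\{1,\norm z\}$ is odd and is $2$-Lipschitz in $\norm\cdot$. Define
\[
\Phi(z)=\frac4\beta\,\Gamma\bar f(\pi(z)),
\]
and define $F$ by \eqref{eq:F}. By \eqref{eq:gamma} and \eqref{eq:fbar}, $\Pr[|\Phi(z)|\ge1]\ge1-\beta$ whenever $\norm z\ge1$. Lemma~\ref{lem:anchors} gives (a).

For (b), condition on a test point $x$ and on the anchors, all of which are independent of $\Gamma$. Perturbing $x$ by $\eps$ moves each point $\pi((x-y_l)/\Delta)$ by at most $2\eps/\Delta$. Chevet's inequality \eqref{eq:gamma}, Lemma~\ref{lem:reach} and \eqref{eq:fbar} give
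\[
\E\sup_{\norm{x'-x}\le\eps}|F(x')-F(x)|\le\frac{Cm}{\beta^2}\bigg(\frac\eps\Delta\sqrt{\frac dk}\,\log^2d+\sqrt{\frac\eps\Delta\log d}\bigg).
\]
Let $\delta$ be $2/\eta^2$ times the right side. The supremum exceeds $\delta$ with probability at most $\eta^2/2$ over $x$ and $F$ jointly. So $F$ is $(\eps,\delta,\eta)$-robust except with probability at most $\eta/2$. In both (a) and (b), the total failure probability, including that of Lemma~\ref{lem:position}, is below $\eta$.

For (c), the learner stores the coordinates, the anchors, the contractions and $\Gamma$. We have $f_j(z)=2^{-j}\Pi_K(4^jz)$, and Moreau's decomposition gives
\[
\Pi_K(z)=z-\operatorname*{argmin}_y\big(\norm y+\tfrac12|y-z|^2\big).
\]
The ellipsoid method solves this strongly convex program in polynomial time. Everywhere, $|f_j|\le2^LR=\mathrm{poly}(d)$. By Hoeffding's inequality, an average over $\mathrm{poly}(d,1/\zeta',\log(1/p))$ Gaussian samples therefore approximates $\bar f$ to accuracy $\zeta'$ with failure probability $p$. Finally, the squared Frobenius norm of $\Gamma$ is at most $4dJ/\eta$ with probability at least $1-\eta/4$. In that case errors in $\bar f$ grow by only a polynomial factor in $F$.
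\end{proof}

\section*{Proof of Theorem \ref{thm:lower}}

\thmlower*

\begin{proof}
\emph{Case 1: $\sqrt{d/k}\ge\log d$.} Here $H\le2\sqrt{d/k}$. Take the $\ell_2$ norm and $D_0=N(0,I/d)$. Then $\Pr[|x-x'|<1]=\Pr[\chi_d^2<d/2]\le e^{-d/16}$.

For $a\in\net$, let $\mu_a$ be a median of $\ip aF$. The sets $\{\ip aF\le\mu_a\}$ and $\{\ip aF\ge\mu_a\}$ have measure at least $\frac12$. Let $t(x)$ be the largest distance from $x$ to any of these sets, of which there are at most $2\cdot5^k$. Gaussian isoperimetry gives
\[
\Pr[t(x)\ge s]\le2\cdot5^ke^{-ds^2/2}.
\]

For (a), take $s=4\sqrt{k/d}\le C_1/H$. Suppose that $t(x)<s$ and that the event in Definition~\ref{def:robust} does not occur at $x$. Then $|\ip a{F(x)}-\mu_a|\le\frac1{10}$ for all $a\in\net$. Any two such points satisfy $|F(x)-F(x')|\le\frac4{10}$. Therefore
\[
\Pr[|F(x)-F(x')|\ge1]\le2\gamma+4\cdot5^ke^{-8k}\le2\gamma+\tfrac1{20}.
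\]

For (b), we have $|\ip a{F(x)}-\mu_a|\le\sqrt{Mt(x)}$ for all $a\in\net$. Hence $|F(x)-F(x')|^2\le8M(t(x)+t(x'))$. The tail bound gives $\E\,t(x)\le C\sqrt{k/d}$, and (b) follows.

\emph{Case 2: $\sqrt{d/k}<\log d$.} Here $H\le2\log d$. Let $n=\lfloor\sqrt d\rfloor$. Take a regular multigraph on $n$ vertices, of degree bounded by a universal constant, whose random walk has all nontrivial eigenvalues in $[-\frac12,\frac12]$ \citep{hoory}. For $r=c\log d$ and large $d$, every ball of radius $r$ contains at most half of the vertices.

Sending a vertex to its vector of distances to all vertices embeds the graph isometrically in $\ell_\infty^n$. To sample from $D_0$, concatenate the images of $n$ independent uniform vertices, divide by $r$, and pad with zeros to length $d$. In the $\ell_\infty$ norm, $\Pr[\norm{x-x'}<1]\le2^{-n}$.

Let $x^+$ be obtained from $x$ by moving each of its $n$ vertices independently to a random neighbor. Then $\norm{x-x^+}\le1/r\le C_1/H$. The nontrivial eigenvalues of this product chain also lie in $[-\frac12,\frac12]$. So every map $G$ into a Hilbert space satisfies
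\[
\E|G(x)-G(x')|^2\le2\,\E|G(x)-G(x^+)|^2 .
\]
Taking $G=F$ proves (b). For (a), the Gaussian kernel is positive definite, so there is a map $G$ with $|G(y)-G(z)|^2=1-\exp(-|F(y)-F(z)|^2)$. It gives
\[
(1-e^{-1})\Pr[|F(x)-F(x')|\ge1]\le2\big(\gamma+\tfrac1{100}\big),
\]
which implies (a).
\end{proof}

\section*{Proof of Theorem \ref{thm:samples}}

\thmsamples*

\begin{proof}
Let $c=1/(5C_1)$ and $N=\lceil e^{2c\sqrt d}\rceil$. Draw $z_1,\dots,z_N$ independently from $D_0$, and let $D$ be uniform on them. By Theorem~\ref{thm:lower} and a union bound, all pairwise distances are at least $1$ with probability $1-o(1)$ as $d\to\infty$. In that case, the feature that equals $i$ on the closed ball of radius $\frac13$ around $z_i$, and $0$ elsewhere, satisfies (a).

For a distribution $D'$, let $\gamma(F,D')$ be the probability in Definition~\ref{def:robust} with $\eps=C_1/H$ and $\delta=\frac1{10}$. Let $s(F,D')=\Pr_{x,x'\sim D'}[|F(x)-F(x')|\ge1]$.

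Condition on the learner's coins, on the indices it samples, and on the points with those indices. This fixes $F$. The other $N-o(N)$ points are still independent draws from $D_0$. Now $\gamma(F,D)$ is the average of a fixed indicator over the points, and $s(F,D)$ is the average of a fixed indicator over pairs of points. By Chebyshev's inequality, they are within $\frac1{100}$ of $\gamma(F,D_0)$ and $s(F,D_0)$ with probability $1-o(1)$, uniformly in $F$. Theorem~\ref{thm:lower}(a) then gives
\[
s(F,D)\le4\gamma(F,D)+\tfrac1{10}.
\]

By averaging, there is a choice of $z_1,\dots,z_N$ with pairwise distances at least $1$ for which this inequality holds with probability at least $\frac9{10}$. Whenever it holds and $\gamma(F,D)\le\frac1{10}$, we have $s(F,D)\le\frac12$. But a $(1,\frac1{10})$-separating map has $s(F,D)\ge\frac9{10}-\frac1N$. This proves (b).
\end{proof}

\end{document}
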